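# Sharp estimates on the supremum of a class of degenerate U-statistics of any order

Claude

*Autonomous unpublished manuscript*

**Summary.** *We determine, up to constants depending only on the order $k$, the largest possible moments and tails of the supremum of degenerate U-statistics over an $L_1$-dense class of bounded kernels. No relation is assumed between the sample size, the variance, the size of the class and the probability level. Estimates of this precision were known for $k=1$, but for $k\ge2$ only in the range where U-statistics behave like a Gaussian chaos. We also prove a two-sided estimate for each individual class, whose kernels may be unbounded. Above an entropy threshold, the moments of the supremum are equivalent to moments of single U-statistics formed from the kernels and their sections. Consequently the inequalities of Giné, Latała and Zinn and of Adamczak hold uniformly over such classes. Both results rest on a deletion theorem for classes of small functions.*

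## 1. Introduction.

Major [10], [11] estimated the supremum of sums of i.i.d. random variables over an $L_1$-dense class for all values of the variance, including those too small for a Gaussian comparison. His theory of multiple random integrals and U-statistics [8], [9] treats the same question for every order $k$, but only in the Gaussian range. Here we answer it for every order and in every range.

Let $\xi_1,\dots,\xi_n$ be independent with distribution $\mu$ on $(X,\mathcal X)$, and let $n\ge k$. An integrable function $f$ on $X^k$ is a *canonical kernel* if its $\mu$-integral in any one variable vanishes almost everywhere. It defines the degenerate U-statistic
$$I_{n,k}(f)=\sum_{j_1,\dots,j_k\ \text{distinct}}f(\xi_{j_1},\dots,\xi_{j_k}).$$
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_t$ for the $L_t$ norm. The letters $C,c$ denote positive constants that depend only on $k$ and may change from line to line.

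**Definition of $L_1$-dense classes.** *An $\varepsilon$-net of a class is a subset which contains, for each member of the class, an element at distance less than $\varepsilon$ from it. A class of measurable functions is $L_1$-dense with parameter $D\ge1$ and exponent $L\ge1$ if it has an $\varepsilon$-net in $L_1(\nu)$ of at most $D\varepsilon^{-L}$ elements, for every probability measure $\nu$ and every $0<\varepsilon\le1$.*

Given $0<\sigma\le1$ and $t\ge1$, put
$$v=t+\log D+L,\qquad p=v+L\log\frac1\sigma,\qquad q=\min(v+\log n,\ n),\qquad \psi=\frac p{\log\left(e+\frac p{n\sigma^2}\right)},$$
$$B(t)=\min\left\{n^k,\ \ \sigma(np)^{k/2}+\psi\,(nq)^{(k-1)/2}\right\}.\tag{1.1}$$

**Theorem 1.** *(a) Let $\mathcal F$ be a countable $L_1$-dense class of canonical kernels on $X^k$ with parameter $D$ and exponent $L$. Suppose that $|f|\le1$ and $\int f^2d\mu^k\le\sigma^2$ for all $f\in\mathcal F$. Then for all $t\ge1$*
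$$\Big\|\sup_{f\in\mathcal F}|I_{n,k}(f)|\Big\|_t\le CB(t),\qquad P\Big(\sup_{f\in\mathcal F}|I_{n,k}(f)|>CB(t)\Big)\le e^{-t}.$$

*(b) For all $n\ge k$, $0<\sigma\le1$, $D\ge1$, $L\ge k$ and $t\ge1$ there are a measure $\mu$ and a finite class $\mathcal F$ satisfying these conditions such that*
$$\Big\|\sup_{f\in\mathcal F}|I_{n,k}(f)|\Big\|_t\ge cB(t),\qquad P\Big(\sup_{f\in\mathcal F}|I_{n,k}(f)|\ge cB(t)\Big)\ge e^{-Ct}.$$

The following example, made precise in Section 4, explains the second term in (1.1). Let $k=2$ and $L\le\log n$, and cut $X$ into a very large number of cells of equal measure. Take independent symmetric sign functions $e$ and $z_A$, one $z_A$ for each cell $A$. Consider the kernels $\sum_A1_A(x)e(x)z_A(y)$, where the sum runs over at most $L$ cells. A fixed kernel of this kind vanishes on the sample with probability close to one. But the sample occupies $n$ cells, and the best $L$ of them give a value of order $L\sqrt{n\log n}$. In general $\psi$ counts the exceptional sample points that one kernel can have, and $(nq)^{(k-1)/2}$ is the contribution of each. Note that $\psi\to L/2$ as $\sigma\to0$.

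Let us compare Theorem 1 with earlier work. For $k=1$ it gives estimates of the type proved in [10] and [11]. In particular, if $\sigma^2=\rho\le n^{-200}$, it bounds the tail at $u\ge CL$ by $D\rho^{cu}$. This is Theorem 1 of [10], apart from the values of the constants.

For $k\ge2$, maximal inequalities go back to Nolan and Pollard [13] and Arcones and Giné [2]. If $n\sigma^2\ge p$, then $B(t)$ has the order $\sigma(np)^{k/2}$ of a Gaussian chaos. This is the range of the main theorems of [8] and [9], whose entropy condition contains $L^{3/2}$ instead of $L$, and of the moment bound of Giné and Mason [6]. Outside this range the closest result known to us is the bound of Chen and Kato [3] on the expectation. For $\sigma=1/n$, bounded $D$ and $L\le n$ it has order $n^{(k-1)/2}(L\log n)^k$. By Theorem 1 the true order in the worst case is
$$n^{(k-1)/2}L(L+\log n)^{(k-1)/2}.$$
A union bound over a net of $\mathcal F$ would lead to $p$ in place of $q$ in (1.1). So the answer for $k\ge2$ is smaller than the case $k=1$ suggests.

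Theorem 1 also applies to multiple random integrals. Let $\mu$ be non-atomic and let $\mu_n$ be the empirical measure. Let $J_{n,k}(f)$ be the integral of $f$, off the diagonals, with respect to the $k$-th power of $\sqrt n(\mu_n-\mu)$. By [9, Theorem 9.4], it is a linear combination of the terms $n^{-|V|/2}I_{n,|V|}(f_V)$, $V\subset[k]$, with coefficients bounded by $C$. Here $f_V$ are the Hoeffding components of $f$, and a U-statistic of order zero is the constant itself. Since $2^{-|V|}f_V$ is a signed average of partial integrals of $f$, these functions inherit the bounds and the density of $\mathcal F$. Hence, under the conditions of part (a) but without the canonical property,
$$\Big\|\sup_f|J_{n,k}(f)|\Big\|_t\le C\big(\sigma p^{k/2}+n^{-1/2}\psi q^{(k-1)/2}\big).$$

Theorem 1 describes the worst class with given parameters. The next result describes each class separately. For $x\in X^l$ let $f_x$ be the kernel of $k-l$ variables obtained by fixing the first $l$ variables of $f$ at $x$. Put
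$$W_l(t)=\Big(\int\sup_{f\in\mathcal F}E|I_{n,k-l}(f_x)|^t\,\mu^l(dx)\Big)^{1/t},\qquad 0\le l\le k.$$
In particular $W_0(t)=\sup_f\|I_{n,k}(f)\|_t$. In all these quantities the supremum stands outside the expectation over the sample.

**Theorem 2.** *Let $\mathcal F$ be a countable class of symmetric canonical kernels on $X^k$, and let $F>0$ be a measurable function with $|f|\le F$ for all $f\in\mathcal F$. Suppose that $\{f/F\colon f\in\mathcal F\}$ is $L_1$-dense with parameter $D$ and exponent $L$, and that $\sigma=\sup_f\|f\|_2>0$. Let $t\ge2$ satisfy $\|F\|_t<\infty$ and*
$$t\ge\log D+256k(k+1)\,L\log\frac{2L\|F\|_t}\sigma.\tag{1.2}$$
*Then*
$$c\max_{0\le l\le k}W_l(t)\le\Big\|\sup_{f\in\mathcal F}|I_{n,k}(f)|\Big\|_t\le C\sum_{l=0}^kL^lW_l(t).\tag{1.3}$$

The two sides of (1.3) differ by a factor of at most $CL^k$, whatever $n$, $\mu$ and $t$ are. The density condition holds for every Vapnik–Červonenkis subgraph class.

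Theorem 2 turns moment inequalities for one kernel into uniform ones. We state this for the inequality of Giné, Latała and Zinn [5] ($k=2$) and Adamczak [1] (all $k$). For a partition $\mathcal J$ of $V\subset[k]$ put
$$\|f\|_{\mathcal J}=\sup\Big\{\int f\prod_{J\in\mathcal J}g_J(x_J)\,d\mu^V\colon\ \|g_J\|_2\le1\Big\}.$$
This is a function of the variables outside $V$, understood as $|f|$ if $V=\emptyset$. Their inequality says that for $t\ge2$
$$\|I_{n,k}(f)\|_t\le CA_t(f),\qquad A_t(f)=\sum_{V,\mathcal J}n^{|V|/2}\,t^{k-|V|+|\mathcal J|/2}\,\big\|\|f\|_{\mathcal J}\big\|_\infty.\tag{1.4}$$

**Corollary.** *Under the conditions of Theorem 1(a), let the kernels be symmetric and let $\sigma=\sup_f\|f\|_2$. Then for all $t\ge1$*
$$\Big\|\sup_f|I_{n,k}(f)|\Big\|_t\le C\sup_fA_\tau(f),\qquad \tau=t+\log D+L\log\frac{2L}\sigma.$$

The gain over bounds that use only $\sigma$ can be a power of $n$. Take the pair-counting kernels $1_A(x-y)-\mu(A)$ on a torus with Haar measure. Let $A=-A$ run through a countable family of sets from a fixed Vapnik–Červonenkis class, with $\sup\mu(A)=n^{-a}$ and $1<a<2$. The Corollary bounds the expected supremum by a multiple of $n^{1-a/2}\sqrt{\log n}$, whereas (1.1) is at least of order $\sqrt{n\log n}$.

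Both theorems are proved with the help of the following auxiliary result. Take $k$ independent copies $(\xi^{(i)}_j)_{j\in[n]}$ of the sample, and put $\zeta_{\mathbf j}=(\xi^{(1)}_{j_1},\dots,\xi^{(k)}_{j_k})$ for $\mathbf j\in[n]^k$. We identify a function $g$ on $X^k$ with the array $(g(\zeta_{\mathbf j}))$. A *deletion of size $m$* is a system $R=(R_1,\dots,R_k)$ of subsets of $[n]$ with at most $m$ elements each. The array $g\setminus R$ is obtained from $g$ by putting zero at every $\mathbf j$ such that $j_i\in R_i$ for some $i$.

**Theorem 1A.** *Let $\mathcal G$ be a countable class of measurable functions $g\colon X^k\to[0,1]$ with $\int g\,d\mu^k\le\rho$, where $0<\rho\le1$. Suppose that for each probability measure $\nu$ there are at most $N$ measurable functions with values in $[0,1]$ such that every $g\in\mathcal G$ is within $\rho^2/2$ of one of them in $L_1(\nu)$. Let $m\ge1$ be an integer, and let $y_1,\dots,y_m$ be independent with distribution $\mu^k$. Then*
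$$E\sup_{g\in\mathcal G}\prod_{l=1}^mg(y_l)\le4N(14\rho)^m.\tag{1.5}$$
*Moreover, with the minimum taken over deletions of size $m$,*
$$E\,\Theta_m^m\le4N(14\rho)^m,\qquad\text{where}\quad\Theta_m=\sup_{g\in\mathcal G}\min_Rn^{-k}\sum_{\mathbf j}(g\setminus R)_{\mathbf j}.\tag{1.6}$$

Inequality (1.5) is a weighted form of Theorem 1A of [10]. We prove it by double sampling, in a way similar to Matoušek's proof of his fractional Helly theorem [12]. The step from (1.5) to (1.6) is the deletion method of Rödl and Ruciński [14] and Janson and Ruciński [7], carried out for all functions of a class at once.

Section 2 contains the proof of Theorem 1A. The two parts of Theorem 1 are proved in Sections 3 and 4, and Theorem 2 with its Corollary in Section 5.

## 2. The proof of Theorem 1A.

Put $r=\lceil1/\rho\rceil\le2/\rho$. Take independent points $z_{l,i}$, $l\in[m]$, $i\in[r]$, with distribution $\mu^k$. Independently of them take independent uniform indices $i_1,\dots,i_m\in[r]$. We may assume that $y_l=z_{l,i_l}$. Choose $g^*\in\mathcal G$, as a measurable function of $y_1,\dots,y_m$, so that $\prod g^*(y_l)$ is at least half of the supremum in (1.5).

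Given the $y_l$ and $i_l$, the sum of $g^*$ over the other $m(r-1)$ points has expectation at most $m$. So the event
$$G=\Big\{\sum_{l,i}g^*(z_{l,i})\le3m\Big\}$$
has conditional probability at least $1/2$. The left side of (1.5) is therefore at most $4E\,1_G\prod g^*(y_l)$.

Now fix the points $z_{l,i}$, and take the $N$ approximating functions for their empirical measure. Keep only those functions $h$ for which $\sum_{l,i}h(z_{l,i})\le4m$. On $G$, one of the functions we kept satisfies $\sum_{l,i}|g^*-h|(z_{l,i})\le mr\rho^2/2\le m\rho$. For this function
$$\prod_lg^*(y_l)\le\prod_l\big(h(y_l)+\rho\big)\Big(1+\frac{|g^*-h|(y_l)}\rho\Big)\le e^m\prod_l\big(h(y_l)+\rho\big).$$
For each fixed $h$ that we kept, the average of the last product over $i_1,\dots,i_m$ equals
$$\prod_l\Big(\frac1r\sum_ih(z_{l,i})+\rho\Big)\le\Big(\frac4r+\rho\Big)^m\le(5\rho)^m,$$
by the inequality between the geometric and arithmetic means. Summing over $h$ and using $5e<14$ gives (1.5).

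Call $\mathbf j^1,\dots,\mathbf j^m\in[n]^k$ a *matching* if any two of them differ in every coordinate. Given $\mathbf j^1,\dots,\mathbf j^{l-1}$, the possible values of $\mathbf j^l$ are those which survive a certain deletion of size $m$. Summing successively over $\mathbf j^m,\dots,\mathbf j^1$ for each $g$, we obtain
$$\Theta_m^m\le n^{-km}\sum_{\text{matchings}}\ \sup_g\prod_{l=1}^mg(\zeta_{\mathbf j^l}).\tag{2.1}$$
There are at most $n^{km}$ matchings. The points $\zeta_{\mathbf j^l}$ of a matching are independent with distribution $\mu^k$. Hence (1.6) follows from (1.5). Theorem 1A is proved.

## 3. The proof of the upper bound in Theorem 1.

Let $\varepsilon^{(i)}_j$ be independent random signs, independent of the samples. For an array $a$ indexed by $[n]^U$, $U\subset[k]$, put
$$S(a)=\sum_{\mathbf j}a_{\mathbf j}\prod_{i\in U}\varepsilon^{(i)}_{j_i},\qquad |a|_2^2=n^{-|U|}\sum_{\mathbf j}a_{\mathbf j}^2.$$
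If $a$ is indexed by $[n]^k$ and $u\in[n]^V$, let $a[u]$ be the section obtained by fixing the coordinates in $V$ at $u$. Expanding $\prod_i(1-1_{R_i}(j_i))$ shows that for every deletion $R$
$$|S(a)|\le|S(a\setminus R)|+\sum_{\emptyset\ne V\subset[k]}\ \sum_{u\in\prod_{i\in V}R_i}|S(a[u])|.\tag{3.1}$$
The sections on the right are sections of $a$ itself, with nothing deleted from them. This is what will give $q$ rather than $p$ in (1.1).

The next two lemmas are standard facts about decoupling and chaining (see [4]). We include proofs of the forms we need.

**Lemma 3.1.** *For a countable class of symmetric canonical kernels and $t\ge1$,*
$$c\,\big\|\sup_f|S(f)|\big\|_t\le\big\|\sup_f|I_{n,k}(f)|\big\|_t\le C\,\big\|\sup_f|S(f)|\big\|_t.$$

*Proof of Lemma 3.1.* Let $Q(n)=\|\sup_f|\sum_{\mathbf j\in[n]^k}f(\zeta_{\mathbf j})|\|_t$. Symmetrization in one coordinate at a time shows that $Q(n)$ and $\|\sup_f|S(f)|\|_t$ agree up to a factor $2^k$. The sum over a smaller box is a conditional expectation of the sum over a larger one. Hence $Q(n')\le Q(n)\le(2k)^kQ(n')$ for $n'=\lfloor n/k\rfloor$.

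For disjoint sets $B_1,\dots,B_k\subset[n]$ of size $n'$, put $T(f)=\sum_{j_i\in B_i}f(\xi_{j_1},\dots,\xi_{j_k})$. Then $\|\sup_f|T(f)|\|_t=Q(n')$. The average of $T(f)$ over all choices of the sets is $\gamma I_{n,k}(f)$ with $\gamma\ge(2k)^{-k}$. This gives the upper bound.

Conversely, $k!\,T(f)=\sum_{V\subset[k]}(-1)^{k-|V|}I^V(f)$, where $I^V(f)$ is the U-statistic based on the indices in $\bigcup_{i\in V}B_i$. Each $I^V(f)$ is a conditional expectation of $I_{n,k}(f)$. This gives the lower bound. Lemma 3.1 is proved.

The hypercontractive inequality for Rademacher chaos [4, Chapter 3] implies that, for an array with $l$ indices,
$$P\big(|S(a)|>C|a|_2(nx)^{l/2}\big)\le e^{-x}\qquad\text{for all }x\ge1.\tag{3.2}$$

**Lemma 3.2.** *Let $w\ge L'\ge1$, and let $\mathcal A$ be a countable set of arrays with $l\le k$ indices and $|a|_2\le1$. Suppose that $\mathcal A$ has a $\delta$-net in $|\cdot|_2$ of at most $e^w\delta^{-L'}$ elements for each $0<\delta\le1$. Then with probability at least $1-e^{-w}$*
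$$|S(a-b)|\le C\delta\Big(n\Big(w+L'\log\frac2\delta\Big)\Big)^{l/2}\le C\delta^{1/2}(nw)^{l/2}$$
*for all $0<\delta\le2$ and all $a,b\in\mathcal A\cup\{0\}$ with $|a-b|_2\le\delta$.*

*Proof of Lemma 3.2.* For $i\ge0$ let $\mathcal A_i$ be a $2^{-i}$-net with $0$ added. There are at most $9e^{4w+2L'i}$ pairs of elements of $\mathcal A_i\cup\mathcal A_{i+1}$. Apply (3.2) to their differences with $x=8(w+L'i)$. The exceptional events for all $i$ have total probability at most $e^{-w}$.

Choose $i_0\ge0$ with $2^{-i_0}<\delta\le2^{1-i_0}$, and connect $a$ to $b$ through their approximations in $\mathcal A_i$, $i\ge i_0$. Outside the exceptional events we get
$$|S(a-b)|\le C\sum_{i\ge i_0}2^{-i}\big(n(w+L'i)\big)^{l/2}.$$
As $w\ge L'$, this gives the assertion. Lemma 3.2 is proved.

*Proof of Theorem 1(a).* Averaging the kernels over the permutations of their variables changes neither the U-statistics nor the assumptions. So let the kernels be symmetric. We shall prove that
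$$P\Big(\sup_f|S(f)|>CB(t)\Big)\le5e^{-t}\qquad\text{for all }t\ge1.\tag{3.3}$$
Since $B(at)\le a^kB(t)$ for $a\ge1$, integration of (3.3) gives $\|\sup_f|S(f)|\|_t\le CB(t)$. Lemma 3.1 and Markov's inequality then finish the proof.

Put $K=e+p/(n\sigma^2)$, so that $p=\psi\log K$. We claim that
$$\psi\ge\tfrac13,\qquad\min(\psi,n)\le4q^{3/4}n^{1/4}.\tag{3.4}$$
The first inequality holds because $\log K\le\log(e+p)+2\log(1/\sigma)\le3p$. The second is trivial if $q=n$. Otherwise $L\le v\le q\le n$, and
$$2\log\frac1\sigma=\log\frac L{n\sigma^2}+\log\frac nL\le\log K+4\Big(\frac nL\Big)^{1/4}.$$
Hence $\psi\le v+L/2+2L^{3/4}n^{1/4}$, and (3.4) follows.

We always have $|S(f)|\le n^k$. If $\psi\ge n$, then $q\ge cn$ by (3.4), so $B(t)\ge cn^k$ and there is nothing to prove. Assume that $\psi<n$, and put $\eta=\psi/\sqrt{nq}$. By (3.4),
$$\psi/n\le\eta\le4,\qquad\psi/q\le16/\eta.\tag{3.5}$$

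Apply Theorem 1A to $\{f^2\colon f\in\mathcal F\}$, with $\rho=\sigma^2$ and $N=D(4/\sigma^4)^L$. As $4Ne^t\le e^{4p}$, we get $P(\Theta_m>14\sigma^2e^{4p/m})\le e^{-t}$. Use this for $m_0=\lceil8\psi\rceil\le11\psi$ and for $m_1=\lceil p\rceil$. With probability at least $1-2e^{-t}$, every $f\in\mathcal F$ has deletions $R^0$ and $R^1$, of sizes $m_0$ and $m_1$, such that
$$|f\setminus R^0|_2^2\le C\sigma^2\sqrt K,\qquad|f\setminus R^1|_2^2\le C\sigma^2.\tag{3.6}$$
Fix samples with this property. From now on only the signs are random.

Since $|f|\le1$, the arrays $f$ have $\delta$-nets in $|\cdot|_2$ of at most $D(2/\delta^2)^L\le e^v\delta^{-2L}$ elements. The same holds for the sections $f[u]$ with a fixed $u$. Let $\mathcal F_0$ be a $\sigma$-net of at most $e^{2p}$ arrays. Below we assign a deletion $R$ to each $f\in\mathcal F_0$, independently of the signs. Each of the next three statements then holds with probability at least $1-e^{-t}$:
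$$\sup_{f\in\mathcal F}|S(f)|\le\max_{f\in\mathcal F_0}|S(f)|+C\sigma(np)^{k/2},\tag{3.7}$$
$$|S(f\setminus R)|\le C|f\setminus R|_2\,(np)^{k/2}\quad\text{for all }f\in\mathcal F_0,\tag{3.8}$$
$$|S(f[u])|\le C|f[u]|_2^{1/2}(nq)^{(k-|V|)/2}\quad\text{for all }f\in\mathcal F,\ V\ne\emptyset,\ u\in[n]^V.\tag{3.9}$$
Indeed, (3.7) follows from Lemma 3.2 with $w=2v$, and (3.8) from (3.2) with $x=3p$. If $q<n$, then (3.9) follows from Lemma 3.2 with $w=2v+k\log(n+1)$, applied to each of the fewer than $(n+1)^k$ pairs $(V,u)$. If $q=n$, it follows from the Cauchy–Schwarz inequality.

It remains to bound the right side of (3.1), for $f\in\mathcal F_0$, by $C\sigma(np)^{k/2}+C\psi(nq)^{(k-1)/2}$. Note that $n\sigma^2\le2p/K$ if $K>2e$.

*Case 1: $K\le2e$ or $\eta\log^4K>1$.* Take $R=R^0$. By (3.9) and $\eta\le4$, the sections contribute at most
$$C\sum_{l=1}^k\psi^l(nq)^{(k-l)/2}\le C\psi(nq)^{(k-1)/2}.$$
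By (3.6) and (3.8), the remaining term is at most $C\sigma K^{1/4}(np)^{k/2}$. This suffices if $K\le2e$. Otherwise (3.5) gives $p/q\le16\log^5K$, and so
$$\sigma K^{1/4}(np)^{k/2}\le2pK^{-1/4}(np)^{(k-1)/2}\le C\psi(nq)^{(k-1)/2}K^{-1/4}(\log K)^{3k}\le C\psi(nq)^{(k-1)/2}.$$

*Case 2: $K>2e$ and $\eta\log^4K\le1$.* Take $R_i=R^0_i\cup R^1_i$. These sets have at most $Cp$ elements. The first term of (3.1) is now at most $C\sigma(np)^{k/2}$. A set $V$ with $|V|=l\ge2$ contributes at most
$$Cp^l(nq)^{(k-l)/2}=C\psi(nq)^{(k-1)/2}\log K\,(\eta\log K)^{l-1}\le C\psi(nq)^{(k-1)/2}.$$

Let $V=\{i\}$. In a section $f[u]$ with $u\notin R^0_i$, the deletion $R^0$ removes at most a fraction $km_0/n$ of the entries. Therefore
$$\sum_{u\in R^1_i\setminus R^0_i}|f[u]|_2^2\le n|f\setminus R^0|_2^2+\frac{km_0m_1}n\le Cp\,(K^{-1/2}+\eta)\le\frac{Cp}{\log^4K}.$$
By Hölder's inequality,
$$\sum_{u\in R_i}|f[u]|_2^{1/2}\le m_0+m_1^{3/4}\Big(\frac{Cp}{\log^4K}\Big)^{1/4}\le C\psi.$$
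So by (3.9) these sections also contribute at most $C\psi(nq)^{(k-1)/2}$. This proves (3.3), and Theorem 1(a) is proved.

## 4. The proof of the lower bound in Theorem 1.

Put
$$b(x,\lambda)=\sqrt{x\lambda}+\frac x{\log(e+x/\lambda)}.$$
This function increases in both variables and is homogeneous of degree one. Thus it changes by a bounded factor when either variable does.

**Lemma 4.1.** *Let $Z$ be a sum of $n$ independent variables, each equal to $1$ and to $-1$ with probability $s/2$, and to $0$ otherwise. Put $\lambda=ns>0$. Then for $x\ge1$*
$$P\big(Z\ge c\min(n,b(x,\lambda))\big)\ge c\min(e^{-x},\lambda).$$
*If $Z$ is a sum of a Poisson number of random signs, with mean number $\lambda$, the same holds with the level $c\,b(x,\lambda)$.*

*Proof of Lemma 4.1.* We may assume that $s\le1/2$. Indeed, if each summand is kept with probability $1/2$, then the sum of the discarded ones is conditionally symmetric. We show first that
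$$P\big(Z\ge c\min(n,b(y,\lambda))\big)\ge e^{-C_0y}\qquad\text{if }y\ge1,\ \lambda\ge e^{-y}.\tag{4.1}$$

If $\lambda\ge y$, then $b(y,\lambda)\le2\sqrt{y\lambda}$. Split the summands into $\lfloor y\rfloor$ groups of at least $n/(2y)$ terms. The sum of a group is symmetric, its variance $\beta$ is at least $\lambda/(2y)\ge1/2$, and its fourth moment is at most $5\beta^2$. By the Paley–Zygmund inequality it exceeds $\sqrt\beta/2$ with probability at least $1/18$. Requiring this in every group gives (4.1).

If $\lambda<y$, then $b(y,\lambda)\le Cy/\log(e+y/\lambda)$. Put $m=\min(n,\lceil y/\log(e+y/\lambda)\rceil)$. Then
$$P(Z=m)\ge\binom nm\Big(\frac s2\Big)^m(1-s)^n\ge\Big(\frac\lambda{2m}\Big)^me^{-2\lambda}.$$
Here $m\le2y$ and $m\log(e+y/\lambda)\le y+\log(e+ye^y)\le Cy$. So (4.1) holds again.

Now take $y=\max(1,x/C_0)$. If $\lambda\ge e^{-y}$, apply (4.1). Otherwise $b(x,\lambda)\le C$ and $P(Z=1)\ge c\lambda$. The Poisson case follows by letting $n\to\infty$ with $\lambda$ fixed. Lemma 4.1 is proved.

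**Lemma 4.2.** *Let $L\ge k$, $n\ge1$ and $0<s\le1$. On a suitable finite probability space there is a finite class $\mathcal H$ of functions with $|h|\le1$ and $\int h^2\le s$ which has the following properties. It has an $\varepsilon$-net of at most $D^{1/k}(2/\varepsilon)^{L/k}$ elements in every $L_1(\nu)$, for $0<\varepsilon\le1$, and*
$$\Big\|\sup_{h\in\mathcal H}\Big|\sum_{j=1}^n\varepsilon_jh(\xi_j)\Big|\Big\|_t\ge c\min\Big(n,\ b\Big(v+L\log\frac1s,\ ns\Big)\Big).$$

*Proof of Lemma 4.2.* Suppose first that $t+\log D\ge L\log(e/s)$. Take $\lfloor D^{1/k}\rfloor$ functions which are independent as random variables, each with the distribution of a summand in Lemma 4.1. The corresponding sums are independent copies of $Z$. Put $x=t+k^{-1}\log D$. Then $x\ge\log(e/s)$, so $e^{-x}\le ns$. By Lemma 4.1, the largest sum is at least $c\min(n,b(x,ns))$ with probability at least $ce^{-t}$. This suffices, because $x\ge c(v+L\log(1/s))$.

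In the opposite case put $\ell=\min(\lfloor L/k\rfloor,n)$ and $M=\lceil1/s\rceil$. Take $Y=[\ell]\times[M]$ with the uniform measure. Let $\mathcal H$ consist of the indicators of the sets having at most one point in each row $\{i\}\times[M]$.

To obtain an $\varepsilon$-net, use only points of $\nu$-measure at least $\varepsilon/\ell$. If row $i$ has $N_i$ such points, then $\sum N_i\le\ell/\varepsilon$. So the net has $\prod(1+N_i)\le(2/\varepsilon)^\ell$ elements.

The expected supremum is a nondecreasing and subadditive function of the sample size. Hence it grows by a factor of at most $2$ if $n$ is replaced by a Poisson variable with mean $n$. After this replacement, the sums $Z_y$ of the signs falling on the points $y\in Y$ are independent. They are of the second type in Lemma 4.1, with $\lambda=n/(\ell M)\ge1/M$. Thus each row contains, with probability at least $c$, a point with $Z_y\ge c\,b(\log eM,\lambda)$. The expected supremum is therefore at least
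$$c\,\ell\,b(\log eM,\lambda)=c\,b(\ell\log eM,\ n/M).$$
If $\ell=\lfloor L/k\rfloor$, this is at least $c\,b(v+L\log(1/s),ns)$. If $\ell=n$, it is at least $cn$. Lemma 4.2 is proved.

*Proof of Theorem 1(b).* The tail bound follows from the moment bound by the Paley–Zygmund inequality, since by part (a) the norm of order $2t$ is at most $CB(t)$.

For the moment bound it is enough to find, for every $n\ge1$, a finite class of functions $g$ on a product $Y_1\times\dots\times Y_k$ of probability spaces such that:

- $|g|\le1$ and $\int g^2\le\sigma^2$;
- the class has $\varepsilon$-nets of at most $D(2k/\varepsilon)^L$ elements in every $L_1(\nu)$, for $0<\varepsilon\le1$;
- $\|\sup_g|S(g)|\|_t\ge cB(t)$, where the $i$-th sample is drawn from $Y_i$.

To see this, put $X=\prod_i(Y_i\times\{-1,1\})$, with uniformly distributed signs. Let $f(x_1,\dots,x_k)=(4k)^{-1}e_1\cdots e_k\,g(y_1,\dots,y_k)$, where $(y_i,e_i)$ is the $i$-th component of $x_i$. These kernels are canonical. They form an $L_1$-dense class with parameter $D$ and exponent $L$: for $\varepsilon\le1/(2k)$ use the net of the functions $g$ at scale $\min(4k\varepsilon,1)$, and for larger $\varepsilon$ use one function.

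Choose disjoint sets $B_1,\dots,B_k\subset[n]$ of size $\lfloor n/k\rfloor$. For every $i$, integrate out the $i$-th sign of each $\xi_j$ with $j\notin B_i$. This turns $I_{n,k}(f)$ into $(4k)^{-1}S(g)$ with sample size $\lfloor n/k\rfloor$, and it does not increase the norm of the supremum. The change of sample size affects $B(t)$ only by a constant factor.

Consider first the products $h_1(y_1)\cdots h_k(y_k)$, where $h_i$ runs through the class of Lemma 4.2 with $s=s_i$, and $s_1\cdots s_k=\sigma^2$. They satisfy the first two requirements, and $\sup_g|S(g)|$ is a product of $k$ independent suprema. The choice $s_i=\sigma^{2/k}$ gives the lower bound
$$c\min\big(n^k,\ \sigma(np)^{k/2}\big).\tag{4.2}$$
The choice $s_1=\sigma^2$, $s_2=\dots=s_k=1$ gives $c\min(n,\psi)\min(n,\sqrt{nv})^{k-1}$. If $k=1$ or $v\ge\log n$, this is at least
$$c\min\big(n^k,\ \psi(nq)^{(k-1)/2}\big),\tag{4.3}$$
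where we use (3.4) when $\psi>n$. In these cases the better of the two classes proves the assertion.

It remains to treat $k\ge2$ and $v<\log n$. Then $q\le2\log n$. If $\sigma>n^{-1/4}$, we have
$$\psi(nq)^{(k-1)/2}\le p\,(2n\log n)^{(k-1)/2}\le C\sigma(np)^{k/2},$$
and (4.2) suffices.

Let $\sigma\le n^{-1/4}$, so that $p\le5L\log(1/\sigma)$. Take $Y_1=[\ell]\times[M]$ and $\mathcal H$ as in the second part of the proof of Lemma 4.2, with $\ell=\lfloor L/k\rfloor\le\log n$ and $M=\lceil\sigma^{-2}\rceil\ge\sqrt n$. For $i\ge2$ let $Y_i=\{-1,1\}^{Y_1}$, with the uniform measure. Define
$$g(y,z_2,\dots,z_k)=h(y)z_2(y)\cdots z_k(y),\qquad h\in\mathcal H.$$
The first two requirements are inherited from $\mathcal H$. Replace the size of the first sample by a Poisson variable, as before. Then
$$S(g)=\sum_{y\in Y_1}h(y)Z_yZ^{(2)}_y\cdots Z^{(k)}_y.$$
All the variables on the right are independent, and each $Z_y^{(i)}$ is a sum of $n$ random signs. Put $\lambda=n/(\ell M)$. Lemma 4.1, with $x=1+\frac12\log M$ and with $x=1+\frac1{4k}\log n$, gives
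$$P\big(Z_y\ge c\,b(\log eM,\lambda)\big)\ge\frac{cn^{1/4}}M,\qquad P\big(Z^{(i)}_y\ge c\sqrt{n\log n}\big)\ge cn^{-1/(4k)}.$$
So each row contains, with probability at least $c$, a point at which all $k$ events occur. Consequently
$$E\sup_g|S(g)|\ge c\,b(\ell\log eM,\ n/M)\,(n\log n)^{(k-1)/2}\ge c\,\psi(nq)^{(k-1)/2}.$$
Together with (4.2) this covers the last case. Theorem 1 is proved.

## 5. The proof of Theorem 2.

By Lemma 3.1, applied to $\mathcal F$ and to the single kernels $f_x$, we may replace all U-statistics in (1.3) by the sums $S$. We do so in the definition of $W_l=W_l(t)$ as well. Put $Z=\sup_f|S(f)|$. Then $\|Z\|_t<\infty$, and $W_0\ge\sigma n^{k/2}$.

Integrating out the signs $\varepsilon^{(i)}_j$ with $i\le l$ and $j\ge2$ turns $S(f)$ into $\pm S(f_x)$, where $x=(\xi^{(1)}_1,\dots,\xi^{(l)}_1)$. Hence $EZ^t\ge E\sup_f|S(f_x)|^t\ge W_l^t$. This is the lower bound.

For the upper bound we assume at first only that $t\ge\max(\log D,11L)$. Put $\rho=e^{-t/L}$, so that $14\rho^{1/4}\le1$. Choose $\mathcal F_0\subset\mathcal F$ with at most $D\rho^{-L}\le e^{2t}$ elements, and for each $f\in\mathcal F$ an element $f'\in\mathcal F_0$, such that $\int|f-f'|/F\,d\mu^k\le\rho$. The class
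$$\mathcal G=\{|f-f'|/(2F)\colon f\in\mathcal F\}$$
satisfies the conditions of Theorem 1A with $N=D^2(2/\rho^2)^{2L}\le e^{8t}$.

The next lemma allows us to disregard the event on which deletion fails. Its proof is in the spirit of the Hoffmann-Jørgensen inequality [4, Chapter 1].

**Lemma 5.1.** *There is an integer $m\le CL$ such that the event $\Omega_0=\{\Theta_m>\rho^{1/4}\}$ satisfies $\|Z1_{\Omega_0}\|_t\le\frac12\|Z\|_t$.*

*Proof of Lemma 5.1.* Let $m$ be the least multiple of $2k$ with $m\ge8L(k\log(2k+1)+11)$. If $m\ge n$, then $\Theta_m=0$, so assume that $m<n$. Permuting the indices of any one sample together with its signs does not change $Z$. Hence (2.1) gives
$$E\,Z^t\Theta_m^m\le E\Big(Z^t\sup_g\prod_{l=1}^mg(\zeta_{(l,\dots,l)})\Big).$$

Split $[n]$ into $2k$ equal blocks covering $[m]$ and one remaining block. This splits $[n]^k$ into $(2k+1)^k$ boxes $Q$. Let $Z_Q$ be defined like $Z$, with the summation restricted to $Q$. Then $Z\le\sum_QZ_Q$ and $\|Z_Q\|_t\le\|Z\|_t$.

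A box involves at most $k$ blocks. So there are $m/2$ points $\zeta_{(l,\dots,l)}$, $l\le m$, which are jointly independent of $Z_Q$. Apply (1.5) to these points and bound the other factors by $1$. We obtain
$$E\,Z^t1_{\Omega_0}\le\rho^{-m/4}(2k+1)^{kt}\,4N(14\rho)^{m/2}\,EZ^t\le4(2k+1)^{kt}e^{8t}\rho^{m/8}\,EZ^t\le2^{-t}EZ^t.$$
Lemma 5.1 is proved.

As $\mathcal F_0$ has at most $e^{2t}$ elements, Lemma 5.1 yields
$$\|Z\|_t\le2e^2W_0+2\Big\|1_{\Omega_0^c}\sup_f|S(f-f')|\Big\|_t.\tag{5.1}$$
We estimate the last term in two cases.

*Case 1: $t\ge16kL\log2n$.* Then $n^k\le\rho^{-1/16}\le e^t$. On $\Omega_0^c$, every difference $f-f'$ has a deletion of size $m$ after which the absolute values of its entries add up to at most
$$2n^k\rho^{1/4}\max_{\mathbf j}F(\zeta_{\mathbf j})\le2\rho^{1/8}\max_{\mathbf j}F(\zeta_{\mathbf j}).$$
By (3.1), on this event
$$\sup_f|S(f-f')|\le2\rho^{1/8}\max_{\mathbf j}F(\zeta_{\mathbf j})+2\sum_{V\ne\emptyset}m^{|V|}\max_{u\in[n]^V}\sup_f|S(f[u])|.$$
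Each maximum is taken over at most $e^t$ identically distributed variables, so its $L_t$ norm is at most $e$ times that of one of them. Using (5.1) and the symmetry of the kernels, we get
$$\|Z\|_t\le CW_0+C\rho^{1/8}\|F\|_t+C\sum_{l=1}^kL^l\Big(\int E\sup_f|S(f_x)|^t\,\mu^l(dx)\Big)^{1/t}.\tag{5.2}$$

The only condition on the size of $t$ used for (5.2) is $t\ge\max(\log D,16kL\log2n)$, and it persists when $k$ decreases. For almost every $x$ the sections $f_x$ are canonical and $\|F_x\|_t<\infty$. The class $\{f_x/F_x\}$ is $L_1$-dense with the same $D$ and $L$, as one sees from the measures $\delta_x\times\nu$. So we may use induction on the order, the order zero being trivial. Together with Minkowski's inequality and Fubini's theorem it gives
$$\|Z\|_t\le C\sum_{l=0}^kL^lW_l+CL^k\rho^{1/8}\|F\|_t.$$
By (1.2), the last term is at most $C\sigma\le CW_0$.

*Case 2: $t<16kL\log2n$.* Then $1/n\le2\rho^{1/(16k)}$. Let $\nu$ be the empirical measure of the $n^k$ points $\zeta_{\mathbf j}$. On $\Omega_0^c$, every $g\in\mathcal G$ satisfies
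$$\int g\,d\nu\le\rho^{1/4}+\frac{km}n\le CL\rho^{1/(16k)}.$$
Put $\hat F=(\int F^4d\nu)^{1/4}$. By the Cauchy–Schwarz inequality, for $f_1,f_2\in\mathcal F$
$$|f_1-f_2|_2\le\hat F\Big(8\int\frac{|f_1-f_2|}F\,d\nu\Big)^{1/4}.$$
Thus the arrays $f/\hat F$, which have norm at most $1$, have $\delta$-nets of at most $D(8/\delta^4)^L$ elements. Moreover $|f-f'|_2\le C\hat FL\rho^{1/(64k)}$ on $\Omega_0^c$.

Apply Lemma 3.2, conditionally on the samples, for all $w\ge2t$, and integrate the resulting tail bound. Since $t\ge4$, Jensen's inequality gives $\|\hat F\|_t\le\|F\|_t$. Recalling that $t=L\log(1/\rho)$, we find that the last term of (5.1) is at most
$$C\|F\|_tL\rho^{1/(128k)}(nt)^{k/2}\le C\|F\|_tL^{k+1}\rho^{1/(256k)}n^{k/2}.$$
By (1.2), this is at most $C\sigma n^{k/2}\le CW_0$. Theorem 2 is proved.

*Proof of the Corollary.* Apply Theorem 2 with $F=1$ and with the moment $\tau'=256k(k+1)\tau\ge t$. By the definition in (1.4), $\tau^lA_\tau(f_x)\le A_\tau(f)$ for almost every $x\in X^l$. Since $L\le C\tau$, inequality (1.4) for the kernels $f_x$ gives $L^lW_l(\tau')\le C\sup_fA_\tau(f)$ for every $l$. The Corollary is proved.
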